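# Hereditary Learning with Refutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain introduced a model of justified refutation in which a machine must either identify or refute every input containing a finite sample inconsistent with the target class. He observed that a subclass of a learnable class need not be learnable in this model. We determine the classes all of whose subclasses are learnable. For informants, these are exactly the classes learned by a single machine that identifies or refutes all but finitely many sets of natural numbers. The number of exceptions gives a strict hierarchy, and the unavoidable exceptions have exactly the Turing degrees of the nonrecursive $\Pi^0_2$ singletons. For texts we obtain a different characterization. For an indexed family learned from informants, it suffices to test the hyperarithmetic subfamilies, and no fixed level of the hyperarithmetic hierarchy suffices. For texts, even all hyperarithmetic subfamilies do not suffice. The method also characterizes refutable learning of recursive functions.

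## 1 Introduction

In Gold's model of learning [Gol67], a machine reads data about an unknown language and produces a sequence of grammars. It identifies the input if this sequence stabilizes on a correct grammar. The data may be a text, which lists the members of the language, or an informant, which labels every number as a member or a nonmember.

A machine designed for a class $\mathcal L$ may receive data from outside $\mathcal L$. Mukouchi and Arikawa [MA93] required it to reject all such inputs by a special signal. Lange and Watson [LW94] required the signal only when it is *justified*, that is, when a finite part of the input fits no member of $\mathcal L$. Jain [Jai98] carried these notions over to arbitrary classes of r.e. languages and allowed the machine to identify an input instead of refuting it. His criteria **ETxtRef** and **EInfRef** demand identification or refutation of every input. His criteria **ETxtJRef** and **EInfJRef** demand this outside $\mathcal L$ only where refutation is justified.

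Under justified refutation, prior knowledge can hurt. Removing languages from $\mathcal L$ leaves less to learn, but more to refute. Jain showed that the class **FIN** of finite languages satisfies both justified criteria while some of its subclasses do not [Jai98, Theorem 32 and Section 5]. He then weakened the criteria so that they pass to subclasses. We keep the criteria and ask:

*Which classes remain learnable with justified refutation, whatever languages are removed from them?*

We call such classes *hereditary*. Among later studies, Merkle and Stephan [MS03] characterized refuting and limit-refuting language learning. Jain, Kinber, Wiehagen and Zeugmann [JKWZ03] characterized function learning by machines that identify or refute every recursive function, and studied its closure and topological properties. In these works a single machine is part of the definition. A hereditary class may use a different machine for each subclass, with no uniformity assumed. To our knowledge the question has not been considered before.

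Every class in **EInfRef** is hereditary for **EInfJRef**, since one machine serves all its subclasses. Our main result says that the converse holds up to finitely many points. A class is hereditary if and only if it has a learner that identifies or refutes *all but finitely many* of the continuum many subsets of $N$ (Theorem 11). It follows that hereditary classes are reliably learnable and closed under union. Any finite number of exceptions may be needed, and an exception may have the degree of true arithmetic, even for a decidable class of finite languages (Theorems 19 and 20). This structure depends on Jain's option of identifying instead of refuting. Without it, only finite classes are hereditary for informants (Proposition 5).

For texts the answer consists of separate conditions on the finite and the infinite languages in the class (Theorem 16). Some classes are hereditary for texts but not for informants.

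Jain's unlearnable subclasses of **FIN** are recursively enumerable, and one might expect such simple witnesses for every indexed family that is not hereditary. For informants, we show that a hyperarithmetic witness always exists and that this bound is optimal (Theorems 22 and 23). For texts there may be no hyperarithmetic witness (Theorem 24). Finally, when only recursive functions are admitted as inputs, heredity coincides with the criterion **RefEx** of [JKWZ03] (Theorem 26).

## 2 Preliminaries

We use the notation of [Rog67]. A *set* is an arbitrary subset of $N=\{0,1,\ldots\}$, and a *language* is an r.e. set. The letters $\mathcal L,\mathcal S$ denote classes of languages, and $\subset$ denotes proper inclusion. A number $i$ is a *grammar* for $W_i$. An *indexed family* is a class $\{L_j\mid j\in N\}$ for which "$x\in L_j$" is a recursive relation.

For a set $X$, let $X[n]$ be the string of the first $n$ values of its characteristic function. The *cylinders*
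$$U(X,n)=\{Y\mid Y[n]=X[n]\}$$
generate the usual compact topology on sets. Any two cylinders are nested or disjoint. We write $\mathrm{cl}(\mathcal L)$ for the closure of $\mathcal L$. Its members need not be r.e.

A $\Pi^0_1$ class has the form $\{X\mid(\forall n)[X[n]\in R]\}$, where $R$ is a recursive set of strings. For a $\Pi^0_1(H)$ class, $R$ is recursive in $H$. A $\Pi^0_2$ class has the form $\{X\mid(\exists^\infty n)[X[n]\in R]\}$ with $R$ recursive. A set $X$ is a $\Pi^0_2$ *singleton* if $\{X\}$ is a $\Pi^0_2$ class.

The following facts are known. Parts (b)–(d) can be found in [Sac90, Chapters II and III]. Part (e) is the relativized theorem of Martin and Pour-El [MP70]; see [CCDH01] for its formulation in terms of perfect thin classes. Parts (b)–(e) are needed only in Sections 4.3 and 4.4.

**Proposition 1**

*(a) Every member of a finite $\Pi^0_1(H)$ class is recursive in $H$.*

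*(b) For each recursive ordinal $\beta$, the degree of $\emptyset^{(\beta)}$ contains a $\Pi^0_2$ singleton. Hence every hyperarithmetic set is recursive in a $\Pi^0_2$ singleton.*

*(c) If $V\subseteq N^2$ is $\Pi^1_1$ and $(\forall e)(\exists n)V(e,n)$, then there is a hyperarithmetic function $h$ with $(\forall e)V(e,h(e))$.*

*(d) Some recursive linear order on $N$ is not a well-order, although every nonempty hyperarithmetic set has a least element in it.*

*(e) For every set $B$ there is a nonempty $\Pi^0_1(B)$ class $P$ without isolated points such that every $\Pi^0_1(B)$ subclass of $P$ is relatively open in $P$.*

A *text* for $X$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $X$. An *informant* for $X$ lists all pairs $(x,\chi_X(x))$, possibly with repetitions and pauses.

A *machine* is a total recursive map from finite initial segments of texts, or of informants, to $N\cup\{?,\perp\}$. If it outputs $\perp$ on a sequence, it must do so on every extension. It *identifies* a text or informant for $X$ if its outputs converge to a grammar for $X$. It *refutes* the input if it outputs $\perp$ at some point. It identifies $\mathcal L$ if it identifies every text (informant) for every member of $\mathcal L$. The classes identified by some machine form **TxtEx** (**InfEx**).

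For each kind of input, $\mathbf M_0,\mathbf M_1,\ldots$ lists all machines. We choose the list so that a program for $\mathbf M_i$ can be computed from $i$ with oracle $\emptyset''$.

## 3 Hereditary Refutation

A finite sequence is *inconsistent with* $\mathcal L$ if it begins no text (informant) for a member of $\mathcal L$.

**Definition 2** [LW94, Jai98] Suppose $\mathbf M$ identifies $\mathcal L$ from texts. Then $\mathbf M$ witnesses that $\mathcal L$ belongs to

(a) **ETxtRef**, if it identifies or refutes every text;

(b) **ETxtJRef**, if it identifies or refutes every text with an initial segment inconsistent with $\mathcal L$;

(c) **TxtJRef**, if it refutes every text with such a segment;

(d) **TxtJIRef**, if it outputs $\perp$ on every sequence inconsistent with $\mathcal L$;

(e) **ETxtRel**, if its outputs fail to converge on every text it does not identify.

The criteria **EInfRef**, **EInfJRef**, **InfJRef**, **InfJIRef** and **EInfRel** are obtained by using informants.

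The extended versions of immediate refutation give nothing new [Jai98, Proposition 19], so we omit them.

**Definition 3** For a criterion $\mathbf J$, let $\mathbf{HJ}=\{\mathcal L\mid(\forall\mathcal S\subseteq\mathcal L)[\mathcal S\in\mathbf J]\}$.

Except for immediate refutation, we may assume that a machine for informants reads the strings $X[0],X[1],\ldots$. In one direction, run the given machine on the informant that lists the numbers in order. In the other, pass to the string machine the longest string determined by the data so far. We use string machines throughout, and speak of identifying or refuting a *set*.

**Definition 4**

(a) An *exception* of a string machine $\mathbf M$ is a set that it neither identifies nor refutes. The collection of its exceptions is $\mathrm{Exc}(\mathbf M)$.

(b) $\mathcal L\in\mathbf{EInfRef}_k$ if some machine with at most $k$ exceptions identifies $\mathcal L$.

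(c) $\mathrm{nr}(\mathcal L)$ is the collection of nonrecursive members of $\mathrm{cl}(\mathcal L)$.

(d) $\mathrm{tcl}(\mathcal L)$ is the collection of sets each of whose finite subsets is contained in a member of $\mathcal L$.

Thus $\mathbf{EInfRef}_0=\mathbf{EInfRef}$. A machine that identifies $\mathcal L$ refutes no member of $\mathrm{cl}(\mathcal L)$. It witnesses $\mathcal L\in\mathbf{EInfJRef}$ exactly when $\mathrm{Exc}(\mathbf M)\subseteq\mathrm{cl}(\mathcal L)$.

A text has a segment inconsistent with $\mathcal L$ exactly when its content lies outside $\mathrm{tcl}(\mathcal L)$. By compactness, $\mathrm{tcl}(\mathcal L)$ consists of the subsets of members of $\mathrm{cl}(\mathcal L)$.

## 4 Results

We first characterize the hereditary criteria, then separate them, and then ask which subclasses have to be examined.

### 4.1 Characterization for Informants

For the unextended criteria, heredity is degenerate.

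**Proposition 5** *Both* **HInfJRef** *and* **HInfJIRef** *consist of the finite classes of recursive languages.*

PROOF. A finite class of recursive languages is identifiable, and inconsistency with it is decidable. So such classes satisfy both criteria.

Conversely, let $\mathcal L\in\mathbf{HInfJRef}$. For each $\mathcal S\subseteq\mathcal L$, the sets not refuted by a witness for $\mathcal S$ are exactly those in $\mathrm{cl}(\mathcal S)$. Hence $\mathrm{cl}(\mathcal S)$ is a $\Pi^0_1$ class. Taking $\mathcal S=\{L\}$ shows that each $L\in\mathcal L$ is recursive. If $\mathcal L$ were infinite, it would contain a convergent sequence of distinct languages, all different from the limit. The subsets of this sequence have uncountably many different closures, but there are only countably many $\Pi^0_1$ classes. ∎

We next record two properties of exceptions.

**Lemma 6** *Suppose $\mathrm{Exc}(\mathbf M)$ is finite. If the outputs of $\mathbf M$ on $X$ converge to a value other than $\perp$, then $X$ is recursive. In particular, if $\mathbf M$ identifies $\mathcal L$, then $\mathrm{nr}(\mathcal L)\subseteq\mathrm{Exc}(\mathbf M)$.*

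PROOF. Suppose $\mathbf M(X[m])=v\neq\perp$ for all $m\ge n$. The $\Pi^0_1$ class
$$\{Y\in U(X,n)\mid(\forall m\ge n)[\mathbf M(Y[m])=v]\}$$
contains $X$. None of its members is refuted, and at most one is identified. So it is finite, and Proposition 1(a) applies. It follows that a member of $\mathrm{nr}(\mathcal L)$ is not identified. It is not refuted either, since it lies in $\mathrm{cl}(\mathcal L)$. ∎

**Lemma 7** *Suppose $\mathbf M$ identifies $\mathcal S$.*

*(a) If $\mathrm{Exc}(\mathbf M)-\mathrm{cl}(\mathcal S)$ is compact, then some $\mathbf M'$ identifies $\mathcal S$ with $\mathrm{Exc}(\mathbf M')=\mathrm{Exc}(\mathbf M)\cap\mathrm{cl}(\mathcal S)$. Thus $\mathcal S\in\mathbf{EInfJRef}$.*

*(b) If $X$ is recursive, then some $\mathbf M'$ identifies $\mathcal S$ with $\mathrm{Exc}(\mathbf M')=\mathrm{Exc}(\mathbf M)-\{X\}$.*

PROOF. (a) Cover $\mathrm{Exc}(\mathbf M)-\mathrm{cl}(\mathcal S)$ by finitely many cylinders disjoint from $\mathrm{cl}(\mathcal S)$. Let $\mathbf M'$ output $\perp$ on all extensions of the strings defining these cylinders, and copy $\mathbf M$ elsewhere.

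(b) Let $\mathbf M'$ output a fixed grammar for $X$ on the strings $X[n]$, and copy $\mathbf M$ elsewhere. ∎

**Definition 8** $\mathcal L$ is *tame at* $X$ if, for some $n$, a machine with no exception other than $X$ identifies $\mathcal L\cap U(X,n)$.

Collecting languages that the $i$-th machine refutes is the device behind [Jai98, Theorem 32]. We make the collected languages converge to a prescribed set. A machine that survives this diagonalization must then learn a whole neighbourhood of that set in $\mathcal L$.

Given $\mathcal L$ and $X$, let $I$ be the set of $i$ such that $\mathbf M_i$ refutes some member of $\mathcal L\cap U(X,i)$. For each $i\in I$ choose such a member $L^i$, and put
$$\mathcal L^X=\{L^i\mid i\in I\}\cup(\mathcal L\cap\{X\}).$$

**Lemma 9** *$\mathcal L^X$ has no accumulation point other than $X$. If $\mathcal L^X\in\mathbf{EInfJRef}$, then $\mathcal L$ is tame at $X$.*

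PROOF. Each $U(X,n)$ contains all but finitely many members of $\mathcal L^X$. This proves the first assertion, and so $\mathrm{cl}(\mathcal L^X)\subseteq\mathcal L^X\cup\{X\}$.

Let $\mathbf M_i$ witness $\mathcal L^X\in\mathbf{EInfJRef}$. Its exceptions lie in $\mathrm{cl}(\mathcal L^X)-\mathcal L^X$, which is contained in $\{X\}-\mathcal L$. Also $i\notin I$, since otherwise $\mathbf M_i$ would both identify and refute $L^i$. Hence no member of $\mathcal L\cap U(X,i)$ is refuted by $\mathbf M_i$, and none is an exception. So all of them are identified. ∎

**Lemma 10** *If $\mathcal L$ is tame at every member of $\mathrm{cl}(\mathcal L)$, then $\mathcal L\in\mathbf{EInfRef}_k$ for some $k$.*

PROOF. By compactness, finitely many cylinders $U(X_j,n_j)$, $1\le j\le k$, supplied by tameness cover $\mathrm{cl}(\mathcal L)$. Keeping only the maximal ones, we may assume they are disjoint. Let $\mathbf M$ output ? until the input has length at least every $n_j$. From then on, if the input extends $X_j[n_j]$, it copies the machine for that cylinder. If the input extends none of these strings, it outputs $\perp$. Then $\mathbf M$ identifies $\mathcal L$, and its exceptions are among $X_1,\ldots,X_k$. ∎

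We can now answer the question for informants.

**Theorem 11** *The following are equivalent.*

*(a) $\mathcal L\in\mathbf{HEInfJRef}$.*

*(b) Every subclass of $\mathcal L$ with at most one accumulation point is in* **EInfJRef**.

*(c) Some machine identifies $\mathcal L$ and identifies or refutes all but finitely many sets.*

*(d) $\mathrm{nr}(\mathcal L)$ is finite, and some $\mathbf M$ identifies $\mathcal L$ with $\mathrm{Exc}(\mathbf M)=\mathrm{nr}(\mathcal L)$.*

*When they hold, the least $k$ with $\mathcal L\in\mathbf{EInfRef}_k$ is the cardinality of $\mathrm{nr}(\mathcal L)$.*

PROOF. Clearly (a) implies (b). Lemmas 9 and 10 show that (b) implies (c).

Assume (c). By Lemma 7(a) we can remove the exceptions outside $\mathrm{cl}(\mathcal L)$. By finitely many uses of Lemma 7(b) we can remove the recursive ones. The remaining exceptions lie in $\mathrm{nr}(\mathcal L)$, and by Lemma 6 they exhaust it. This gives (d).

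Assume (d) and let $\mathcal S\subseteq\mathcal L$. Then $\mathrm{Exc}(\mathbf M)-\mathrm{cl}(\mathcal S)$ is finite, so $\mathcal S\in\mathbf{EInfJRef}$ by Lemma 7(a). This gives (a).

The last assertion follows from (d) and Lemma 6. ∎

**Corollary 12**

*(a) A class in* **HEInfJRef** *consists of recursive languages and has countable closure.*

*(b) $\mathcal L\in\mathbf{EInfRef}$ iff $\mathcal L\in\mathbf{HEInfJRef}$ and every member of $\mathrm{cl}(\mathcal L)$ is recursive.*

*(c) $\mathbf{HEInfJRef}\subset\mathbf{EInfRel}\cap\mathbf{EInfJRef}$.*

*(d)* **HEInfJRef** *is closed under finite unions.*

PROOF. Parts (a) and (b) follow from Theorem 11 and Lemma 6.

For (c), take $\mathbf M$ as in Theorem 11(d). By Lemma 6 it diverges on its exceptions. Replacing each output $\perp$ by the length of the input gives a reliable machine. The inclusion is proper because **FIN** belongs to the right-hand side and has uncountable closure.

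For (d), take $\mathbf M,\mathbf M'$ as in Theorem 11(d) for $\mathcal L,\mathcal L'$. Copy $\mathbf M$ as long as its output is not $\perp$, and copy $\mathbf M'$ otherwise. This machine has finitely many exceptions and identifies $\mathcal L$. A member of $\mathcal L'$ is recursive, so $\mathbf M$ identifies or refutes it. In both cases the new machine identifies it. ∎

### 4.2 Characterization for Texts

Write $\mathcal L_{\rm fin}$ and $\mathcal L_{\rm inf}$ for the classes of finite and of infinite members of $\mathcal L$.

**Definition 13**

(a) An infinite sequence $L_0,L_1,\ldots$ is *independent* if there are finite sets $D_i\subseteq L_i$ such that $D_i\not\subseteq L_j$ whenever $i\ne j$.

(b) A set $X$ is an *inner limit* of $\mathcal S$ if for every finite $D\subseteq X$ there is $L\in\mathcal S$ with $D\subseteq L\subseteq X$.

In a space without infinite discrete subspaces, every closed set is a finite union of irreducible closed sets; see Goubault-Larrecq and Pouzet [GP17] for this fact and its history. The next lemma is the instance we need, and we include a proof.

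**Lemma 14** *If $\mathcal S$ contains no independent sequence, then it has inner limits $X_1,\ldots,X_k$, with $k\ge0$, such that*
$$\mathrm{tcl}(\mathcal S)=\{Y\mid(\exists j)[Y\subseteq X_j]\}.$$

PROOF. Call $\mathcal A\subseteq\mathcal S$ *small* if there are finitely many inner limits of $\mathcal S$ such that every member of $\mathcal A$ is contained in one of them. Every member of $\mathrm{tcl}(\mathcal A)$ is then also contained in one of them. The union of two small classes is small. Since subsets of inner limits lie in $\mathrm{tcl}(\mathcal S)$, it suffices to show that $\mathcal S$ is small.

Suppose $\mathcal A$ is not small. We find $L\in\mathcal A$, a finite $D\subseteq L$, and a class $\mathcal A'\subseteq\mathcal A$ that is not small, such that
$$D\not\subseteq L'\ \text{ and }\ L'\not\subseteq L\qquad\text{for all }L'\in\mathcal A'.$$

The class $\mathcal A$ is nonempty and $\bigcup\mathcal A$ is not an inner limit. So some finite subset of $\bigcup\mathcal A$ is contained in no member of $\mathcal A$. A minimal such subset has at least two elements. Hence it can be written as $E\cup F$, where each of $E$ and $F$ is contained in a member of $\mathcal A$. Let $\mathcal B=\{L\in\mathcal A\mid E\subseteq L\}$.

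*Case 1: $\mathcal B$ is not small.* Take $\mathcal A'=\mathcal B$, $D=F$, and any $L\in\mathcal A$ containing $F$. No member of $\mathcal B$ contains $F$, and none is a subset of $L$, because $E\not\subseteq L$.

*Case 2: $\mathcal B$ is small.* Then $\mathcal A\cap\mathrm{tcl}(\mathcal B)$ is small, so $\mathcal A'=\mathcal A-\mathrm{tcl}(\mathcal B)$ is not. Take $D=E$ and any $L\in\mathcal B$.

If $\mathcal S$ is not small, iteration gives languages $L_i$ and finite sets $D_i\subseteq L_i$ with $D_i\not\subseteq L_j$ and $L_j\not\subseteq L_i$ for $i<j$. For each $i<j$, add an element of $L_j-L_i$ to $D_j$. The enlarged sets show that the sequence is independent, a contradiction. ∎

For a text machine $\mathbf M$, let $P_{\mathbf M}$ be the collection of sets $X$ such that $\mathbf M(\sigma)\ne\perp$ whenever $\mathrm{content}(\sigma)\subseteq X$. This is a $\Pi^0_1$ class.

**Lemma 15** *If $\mathbf M$ witnesses $\mathcal S\in\mathbf{ETxtJRef}$, then $\mathrm{tcl}(\mathcal S)\subseteq P_{\mathbf M}$, and every infinite member of $P_{\mathbf M}$ lies in $\mathrm{tcl}(\mathcal S)$.*

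PROOF. A finite sequence whose content is contained in a member of $\mathcal S$ extends to a text for that member, so it is not refuted. This gives the inclusion.

Suppose $X\in P_{\mathbf M}$ is infinite and has a finite subset $D$ contained in no member of $\mathcal S$. If $D\subseteq Y\subseteq X$, then $\mathbf M$ must identify or refute every text for $Y$, and it refutes none. So all of these uncountably many sets $Y$ are r.e., which is impossible. ∎

**Theorem 16** *$\mathcal L\in\mathbf{HETxtJRef}$ iff the following four conditions hold.*

*(a) $\mathcal L\in\mathbf{TxtEx}$.*

*(b) $\mathcal L_{\rm inf}$ contains no independent sequence.*

*(c) Every inner limit of $\mathcal L_{\rm inf}$ is co-r.e.*

*(d) For every set $X$ there are $n$ and a $\Pi^0_1$ class $P\supseteq\mathcal L_{\rm fin}\cap U(X,n)$ all of whose infinite members are subsets of $X$.*

PROOF. Suppose $\mathcal L\in\mathbf{HETxtJRef}$. Condition (a) is immediate.

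For (b), suppose $L_0,L_1,\ldots\in\mathcal L_{\rm inf}$ is independent, with finite sets $D_i$. Let
$$\mathcal S=\{L_i\mid L_i\notin P_{\mathbf M_i}\},$$
and let $\mathbf M_i$ witness $\mathcal S\in\mathbf{ETxtJRef}$. Since $\mathcal S\subseteq P_{\mathbf M_i}$, we have $L_i\notin\mathcal S$. Hence $L_i\in P_{\mathbf M_i}$, and Lemma 15 gives $L_i\in\mathrm{tcl}(\mathcal S)$. But no member of $\mathcal S$ contains $D_i$, a contradiction.

For (c), let $X$ be an inner limit and let $\mathcal S=\{L\in\mathcal L_{\rm inf}\mid L\subseteq X\}$. Then $\mathcal S$ is nonempty and $\mathrm{tcl}(\mathcal S)$ consists of the subsets of $X$. Fix $L\in\mathcal S$ and a witness $\mathbf M$ for $\mathcal S$. By Lemma 15,
$$x\notin X\iff L\cup\{x\}\notin P_{\mathbf M}.$$
The right-hand side is an r.e. condition on $x$, because $L$ is r.e.

For (d), fix $X$. Form $\mathcal S$ by choosing, for each $i$ for which this is possible, one member of $(\mathcal L_{\rm fin}\cap U(X,i))-P_{\mathbf M_i}$. As in Lemma 9, $\mathrm{cl}(\mathcal S)\subseteq\mathcal S\cup\{X\}$. So every infinite member of $\mathrm{tcl}(\mathcal S)$ is a subset of $X$. Let $\mathbf M_i$ be a witness for $\mathcal S$. Since $\mathcal S\subseteq P_{\mathbf M_i}$, no choice was possible for $i$. By Lemma 15, $n=i$ and $P=P_{\mathbf M_i}$ satisfy (d).

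Conversely, assume (a)–(d) and let $\mathcal S\subseteq\mathcal L$. Put $G=\mathrm{tcl}(\mathcal S_{\rm inf})$. Inner limits of $\mathcal S_{\rm inf}$ are inner limits of $\mathcal L_{\rm inf}$. So by (b), (c) and Lemma 14, $G$ consists of the subsets of finitely many co-r.e. sets, and is a $\Pi^0_1$ class.

Cover $\mathrm{cl}(\mathcal S_{\rm fin})$ by finitely many cylinders $U(X,n)$ supplied by (d), with centres $X\in\mathrm{cl}(\mathcal S_{\rm fin})$. Let $Q$ consist of all subsets of members of the corresponding classes $P$. By König's lemma, $Q$ is a $\Pi^0_1$ class. It contains $\mathcal S_{\rm fin}$. Its infinite members are subsets of the centres, so they lie in $\mathrm{tcl}(\mathcal S)$.

Both $G$ and $Q$ are closed under subsets. Thus a set lies outside either of them exactly when one of its finite subsets does, and the finite sets outside each can be enumerated. Let $\mathbf M$ identify $\mathcal L$ without using $\perp$. On input $\sigma$, the machine $\mathbf M'$ runs both enumerations for $|\sigma|$ steps and acts as follows.

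1. If no subset of $\mathrm{content}(\sigma)$ has been found outside $G$, it outputs $\mathbf M(\sigma)$.
2. Otherwise, if no subset of $\mathrm{content}(\sigma)$ has been found outside $Q$, it outputs a canonical grammar for $\mathrm{content}(\sigma)$.
3. Otherwise it outputs $\perp$.

A member of $\mathcal S\cap G$ is identified by clause 1. A member of $\mathcal S-G$ is finite and lies in $Q$, so it is identified by clause 2. Now consider a text for $Y\notin\mathrm{tcl}(\mathcal S)$. Then $Y\notin G$. If $Y\in Q$, then $Y$ is finite and the text is identified by clause 2. If $Y\notin Q$, the text is refuted. Hence $\mathcal S\in\mathbf{ETxtJRef}$. ∎

The unextended criteria have a simpler description.

**Corollary 17** *$\mathcal L\in\mathbf{HTxtJRef}$ iff $\mathcal L\in\mathbf{TxtEx}$, $\mathcal L$ contains no independent sequence, and every inner limit of $\mathcal L$ is co-r.e. The same holds for* **HTxtJIRef** *with "recursive" in place of "co-r.e." In particular,* **HETxtJRef** *and* **HTxtJRef** *contain the same classes of infinite languages.*

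PROOF. Let $B(\mathcal S)$ be the collection of finite sets contained in no member of $\mathcal S$. For $\mathcal S\in\mathbf{TxtEx}$, we have $\mathcal S\in\mathbf{TxtJRef}$ iff $B(\mathcal S)$ is r.e. Indeed, a witness refutes a text for a finite set $D$ exactly when $D\in B(\mathcal S)$, and conversely an enumeration of $B(\mathcal S)$ tells a learner when to refute. In the same way, $\mathcal S\in\mathbf{TxtJIRef}$ iff $B(\mathcal S)$ is recursive.

Sufficiency now follows from Lemma 14. For necessity, the subclasses of an independent sequence give uncountably many different collections $B(\mathcal S)$. If $X$ is an inner limit and $\mathcal S=\{L\in\mathcal L\mid L\subseteq X\}$, then $x\notin X$ iff $\{x\}\in B(\mathcal S)$. The last assertion follows from Theorem 16, whose condition (d) is vacuous when $\mathcal L_{\rm fin}$ is empty. ∎

### 4.3 Separation Results

Our examples use a standard way of coding a $\Pi^0_2$ class by the infinite members of a $\Pi^0_1$ class. The idea goes back at least to Jockusch and McLaughlin [JM69].

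**Lemma 18** *For every $\Pi^0_2$ class $C$ there are an indexed family $\mathcal F$ of finite languages, a string machine $\mathbf M$ identifying $\mathcal F$, and a total recursive operator $\Gamma$ on sets such that:*

*(a) $\Gamma$ is one-to-one on $C$, and $\Gamma(Z)\equiv_T Z$ for $Z\in C$;*

*(b) $\mathrm{Exc}(\mathbf M)=\Gamma(C)$ and $\mathrm{cl}(\mathcal F)=\mathcal F\cup\Gamma(C)$.*

PROOF. Write $C=\{Z\mid(\exists^\infty n)[Z[n]\in R]\}$, where $R$ is recursive and omits the empty string. Identify strings with their numbers in length-lexicographic order. For a string $\alpha$, let $\Gamma(\alpha)$ be the set of its prefixes, including $\alpha$ itself, that lie in $R$. Put
$$\Gamma(Z)=\bigcup_n\Gamma(Z[n]),\qquad\mathcal F=\{\Gamma(\alpha)\mid\alpha\text{ a string}\}.$$
The set $\Gamma(Z)$ is infinite exactly when $Z\in C$. In that case it consists of arbitrarily long prefixes of $Z$, which proves (a).

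A finite set $D$ belongs to $\mathcal F$ iff it is empty or equals $\Gamma(\max D)$. This is decidable. Moreover, if $D\in\mathcal F$, then every initial part $\{x\in D\mid x<n\}$ is in $\mathcal F$. On input $X[n]$, let $\mathbf M$ output a canonical grammar for $\{x\in X\mid x<n\}$ if this set is in $\mathcal F$, and $\perp$ otherwise.

The unrefuted sets are those whose initial parts all lie in $\mathcal F$, and these form $\mathrm{cl}(\mathcal F)$. The finite ones are the members of $\mathcal F$, and they are identified. The infinite ones are the infinite chains of strings in $R$ that are closed under prefixes in $R$. These are the members of $\Gamma(C)$, and $\mathbf M$ diverges on them. ∎

The next two theorems show how many exceptions may be needed and how complex they can be.

**Theorem 19** *$\mathbf{EInfRef}=\mathbf{EInfRef}_0\subset\mathbf{EInfRef}_1\subset\cdots$, and the union of this chain is* **HEInfJRef**. *Each separation is witnessed by an indexed family of finite languages.*

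PROOF. Apply Lemma 18 to a class consisting of $k$ distinct finite variants of a nonrecursive $\Pi^0_2$ singleton. Then $\mathcal F\in\mathbf{EInfRef}_k$, and $\mathrm{nr}(\mathcal F)$ has exactly $k$ members. Now use Theorem 11. ∎

**Theorem 20** *A Turing degree contains a member of $\mathrm{nr}(\mathcal L)$ for some $\mathcal L\in\mathbf{HEInfJRef}$ iff it contains a nonrecursive $\Pi^0_2$ singleton.*

PROOF. Let $X\in\mathrm{nr}(\mathcal L)$ and take $\mathbf M$ as in Theorem 11(d). Choose $n$ so that $X$ is the only exception in $U(X,n)$. By Lemma 6, $X$ is then the unique member of $U(X,n)$ on which $\mathbf M$ changes its output infinitely often. This is a $\Pi^0_2$ condition. For the converse, apply Lemma 18 to the given singleton and use Theorem 11. ∎

By Proposition 1(b), these degrees include that of $\emptyset^{(\beta)}$ for every recursive $\beta>0$. We next compare the two kinds of input.

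**Theorem 21** *$\mathbf{HTxtJIRef}\subset\mathbf{HTxtJRef}\subset\mathbf{HETxtJRef}$. Each of the last two is incomparable with* **HEInfJRef**.

PROOF. The inclusions follow from the definitions. The class of one-element languages is in **ETxtRef**, hence in **HETxtJRef**. It is independent, so it is not in **HTxtJRef**. The class consisting of $N$ and its finite initial segments is in $\mathbf{EInfRef}-\mathbf{TxtEx}$ [Jai98, Theorem 33].

For the remaining separations, fix a nonrecursive co-r.e. set $A$ containing $0$. Using a recursive pairing bijection, put
$$V(k,B)=\{\langle j,x\rangle\mid j<k,\ x\in N\}\cup\{\langle k,x\rangle\mid x\in B\},$$
$$\mathcal L=\{V(k,A\cap\{0,\ldots,n\})\mid k,n\in N\}.$$
A text learner for $\mathcal L$ conjectures $V(k,B)$, where $k$ is the largest first coordinate seen and $B$ is the set of $x$ for which $\langle k,x\rangle$ has been seen. The class is a chain under inclusion, so it contains no independent sequence. Its inner limits are its members, the sets $V(k,A)$, and $N$. By Corollary 17, $\mathcal L\in\mathbf{HTxtJRef}-\mathbf{HTxtJIRef}$. Every $V(k,A)$ lies in $\mathrm{nr}(\mathcal L)$, so $\mathcal L\notin\mathbf{HEInfJRef}$ by Theorem 11. ∎

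### 4.4 Complexity of Unlearnable Subclasses

For an indexed family $\mathcal L=\{L_j\mid j\in N\}$ and a set $A$, write $\mathcal L_A=\{L_j\mid j\in A\}$. Theorem 11 applies Lemma 9 at sets $X$ of arbitrary complexity. For indexed families, the hyperarithmetic ones are enough.

**Theorem 22** *Let $\mathcal L$ be an indexed family. If $\mathcal L_A\in\mathbf{EInfJRef}$ for every hyperarithmetic $A$, then $\mathcal L\in\mathbf{HEInfJRef}$.*

PROOF. In forming $\mathcal L^X$, always choose the eligible language of least index. Then $\mathcal L^X=\mathcal L_A$ for some $A$ arithmetical in $X$. By Lemma 9, $\mathcal L$ is tame at every hyperarithmetic set. Put $Q=\mathrm{nr}(\mathcal L)$. Cylinders are clopen, so $\mathrm{nr}(\mathcal L\cap U(X,n))=Q\cap U(X,n)$. Lemma 6 therefore gives:

$(*)$ For every hyperarithmetic $X$ there is $n$ with $Q\cap U(X,n)\subseteq\{X\}$.

Membership in $Q$ is an arithmetical property. Let $E$ be the set of programs for characteristic functions, and let $R_e$ be the set computed by $e\in E$. The relation
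$$e\notin E\quad\text{or}\quad Q\cap U(R_e,n)=\emptyset$$
is $\Pi^1_1$. Since $Q$ has no recursive member, $(*)$ shows that for every $e$ it holds for some $n$. Let $h$ be given by Proposition 1(c). Then
$$Q=\mathrm{cl}(\mathcal L)-\bigcup_{e\in E}U(R_e,h(e)).$$
So $Q$ is a $\Pi^0_1(H)$ class for some hyperarithmetic $H$.

Suppose $Q$ is infinite. The strings that begin infinitely many members of $Q$ form a nonempty tree without leaves. This tree is arithmetical in $H$: a string belongs to it iff it has arbitrarily many pairwise incomparable extensions that begin members of $Q$, and by compactness $H'$ decides whether a string begins a member of $Q$. Its leftmost path is therefore a hyperarithmetic accumulation point of $Q$. This contradicts $(*)$.

Hence $Q$ is finite, and its members are recursive in $H$ by Proposition 1(a). So every member of $\mathrm{cl}(\mathcal L)$ is hyperarithmetic, and $\mathcal L$ is tame at each of them. Lemma 10 and Theorem 11 complete the proof. ∎

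The following theorem shows that this bound cannot be lowered.

**Theorem 23** *For every hyperarithmetic $H$ there is an indexed family $\mathcal F\notin\mathbf{HEInfJRef}$ of finite languages such that $\mathcal F_A\in\mathbf{EInfJRef}$ for every $A$ that is r.e. in $H$.*

PROOF. Choose a $\Pi^0_2$ singleton $B$ with $H'\le_T B$, and take $P$ from Proposition 1(e). The class
$$C=\{B\oplus Y\mid Y\in P\}$$
is $\Pi^0_2$ without an oracle. Indeed, $Z\oplus Y$ belongs to it iff $Z=B$ and $Y$ satisfies the $\Pi^0_1$ definition of $P$ with $Z$ as oracle.

Apply Lemma 18 to $C$, obtaining $\mathcal F$, $\mathbf M$ and $\Gamma$. Since $P$ is uncountable, so is $\mathrm{cl}(\mathcal F)$. Thus $\mathcal F\notin\mathbf{HEInfJRef}$ by Corollary 12(a).

Let $A$ be r.e. in $H$. The set of strings that begin members of $\mathcal F_A$ is r.e. in $H$, hence recursive in $B$. So $\mathrm{cl}(\mathcal F_A)$ is a $\Pi^0_1(B)$ class. The operator $\Delta(Y)=\Gamma(B\oplus Y)$ is total and recursive in $B$. Hence
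$$P_0=\{Y\in P\mid\Delta(Y)\in\mathrm{cl}(\mathcal F_A)\}$$
is a $\Pi^0_1(B)$ subclass of $P$. By the choice of $P$, the class $P-P_0$ is compact. So is its continuous image
$$\Delta(P-P_0)=\mathrm{Exc}(\mathbf M)-\mathrm{cl}(\mathcal F_A).$$
Lemma 7(a) gives $\mathcal F_A\in\mathbf{EInfJRef}$. ∎

Theorem 22 fails for texts, even if immediate refutation is assumed for the tested subfamilies.

**Theorem 24** *There is an indexed family $\mathcal L\notin\mathbf{HETxtJRef}$ such that $\mathcal L_A\in\mathbf{TxtJIRef}$ for every hyperarithmetic $A$.*

PROOF. Let $\trianglelefteq$ be the order from Proposition 1(d), and put
$$L_a=\{2b\mid b\trianglelefteq a\}\cup\{2x+1\mid x\in N\}.$$
The family $\mathcal L=\{L_a\mid a\in N\}$ is identified from texts by conjecturing $L_a$ for the $\trianglelefteq$-largest $a$ such that $2a$ has appeared.

The assertion is trivial for $A=\emptyset$. Let $A$ be nonempty and hyperarithmetic. The initial segment $\{b\mid(\exists a\in A)[b\trianglelefteq a]\}$ is hyperarithmetic, so its complement is empty or has a least element. In both cases the segment is recursive, and so is $\bigcup\mathcal L_A$. Since $\mathcal L_A$ is a chain, a finite set is contained in one of its members iff it is contained in this union. Thus inconsistency with $\mathcal L_A$ is decidable, and $\mathcal L_A\in\mathbf{TxtJIRef}$.

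Let $W$ be the set of elements whose predecessors are well-ordered. Its complement is nonempty and has no least element, so $W$ is not hyperarithmetic. Therefore $\bigcup_{a\in W}L_a$ is an inner limit of $\mathcal L=\mathcal L_{\rm inf}$ that is not co-r.e. This violates Theorem 16(c). ∎

## 5 A Variation for Recursive Functions

The unavoidable exceptions in Theorem 11 are nonrecursive. This suggests that they disappear when only recursive inputs count, as in [JKWZ03].

In this section machines read the initial segments $f[n]$ of a total function $f:N\to N$. A machine identifies $f$ if it converges to a program for $f$.

**Definition 25** Suppose $\mathbf M$ identifies every member of a class $\mathcal C$ of recursive functions.

(a) [JKWZ03] $\mathbf M$ witnesses $\mathcal C\in\mathbf{RefEx}$ if it identifies or refutes every recursive function.

(b) $\mathbf M$ witnesses $\mathcal C\in\mathbf{JRefEx}$ if it identifies or refutes every recursive function having an initial segment that no member of $\mathcal C$ extends.

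**Theorem 26** *$\mathcal C\in\mathbf{RefEx}$ iff every subclass of $\mathcal C$ is in* **JRefEx**.

PROOF. A witness for $\mathcal C\in\mathbf{RefEx}$ serves every subclass.

For the converse we embed the functions in a compact space. Let $c(f)$ be the set with characteristic sequence $0^{f(0)}1\,0^{f(1)}1\cdots$. The map $c$ is one-to-one, and $c(f)[n]$ is computable from $f[n]$.

Fix any set $X$. For each $i$ for which this is possible, choose $f_i\in\mathcal C$ such that $c(f_i)\in U(X,i)$ and $\mathbf M_i$ refutes $f_i$. Let $\mathcal D$ be the class of chosen functions.

Suppose $f\notin\mathcal D$ and $c(f)\ne X$, say $c(f)[n]\neq X[n]$. No $f_i$ with $i\ge n$ extends $f[n]$, and the finitely many other members of $\mathcal D$ differ from $f$. So $f$ has an initial segment that no member of $\mathcal D$ extends.

Let $\mathbf M_i$ witness $\mathcal D\in\mathbf{JRefEx}$. By the last paragraph, it identifies or refutes every recursive $f$ with $c(f)\ne X$. No $f_i$ was chosen for this $i$, so it refutes no $f\in\mathcal C$ with $c(f)\in U(X,i)$. If $X=c(g)$ for a recursive $g$, modify the machine to output a fixed program for $g$ on the initial segments of $g$. The resulting machine identifies or refutes every recursive function, and identifies every $f\in\mathcal C$ with $c(f)\in U(X,i)$.

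By compactness, finitely many of the cylinders obtained in this way partition the space of all sets. On input $f$, read enough values to find the cylinder containing $c(f)$, and from then on copy its machine. This witnesses $\mathcal C\in\mathbf{RefEx}$. ∎

## 6 Conclusions

We have characterized the hereditary classes for justified refutation from informants and from texts, in the immediate, ordinary and extended models. For **EInfJRef**, separate learners for all subclasses can be replaced by one learner with finitely many exceptions. Each subclass is then handled by adding finitely many strings on which to refute. For recursive functions the exceptions vanish and one obtains **RefEx**. For texts, identifying instead of refuting helps only when the class contains finite languages.

Two questions remain. Theorem 20 determines the degrees of the unavoidable exceptions, and one could ask for a machine-free description of the sets themselves. One could also ask for a characterization of the indexed families all of whose r.e. subfamilies are learnable with justified refutation. By Theorems 23 and 24, this property is strictly weaker than heredity for both **EInfJRef** and **ETxtJRef**.
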